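# Approximating multi-stage stochastic facility location in time polynomial in the number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract** We study metric facility location when demands and opening prices are revealed over $k$ stages. The process may be arbitrarily correlated and is accessible only through conditional sampling. We assume that the price of each facility stays between a known base price and $\lambda$ times that price. We give a randomized policy whose expected cost is within an absolute constant of the best policy. Its expected running time is polynomial in $k$, $\lambda$ and the number of points. The sampling algorithm of Swamy and Shmoys has a ratio linear in $k$ and a running time exponential in $k$. Our result extends to soft capacities when all copies of a facility are billed at the price at which it was opened. The constant and the degree of the polynomial are large.

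**Keywords** Facility location · Approximation algorithm · Multi-stage · Stochastic · Sampling · Soft-capacitated

## 1 Introduction

In the *Uncapacitated Facility Location Problem*, clients and candidate sites lie in a metric space, and one opens sites so as to minimize opening prices plus client distances. In practice, sites are opened over many periods while forecasts keep changing. In every period the planner must choose between building now and waiting to learn more.

Most approximation results allow only one such wait. Ravi and Sinha (2004) gave a constant ratio for the 2-stage problem with listed scenarios, and Gupta et al. (2004) treated distributions that can only be sampled. Cai et al. (2012) introduced a soft-capacitated 2-stage problem and obtained the ratio 3.72. They linearize the capacities and view the listed scenarios as periods of a dynamic problem, for which Ye and Zhang (2006) have a 1.86-approximation.

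In *The Multi-Stage Stochastic Facility Location Problem* (MSFL) there are $k$ stages, and the scenarios are in general too numerous to list. Gupta et al. (2005) obtained a ratio growing with $k$ when all prices inflate in proportion. For general prices, Swamy and Shmoys (2012) obtained the ratio $1.858(k-1)+1.52$. Byrka and Srinivasan (2018) removed $k$ from the ratio for covering problems. The last two results sample a tree of size exponential in $k$, a growth that Shapiro and Nemirovski (2005) identified as a basic obstacle in multi-stage optimization. Goldberg and Chen (2018) and Cetin et al. (2025) avoid it for optimal stopping and for packing, but with additive errors and with running times exponential in the inverse accuracy.

In this paper we remove both dependences. Suppose that there are $n$ points, that the future can be sampled given any history, and that each price stays between its base value and $\lambda$ times that value. We show that MSFL has a constant-factor approximation in expected time $(nk\lambda)^{O(1)}$. Clients may arrive at every stage, prices may rise and fall, and no independence is assumed. To our knowledge, no constant ratio in time polynomial in $k$ was known for correlated demands. The same result holds for *The Multi-Stage Soft-Capacitated Facility Location Problem* (MSSCFL), which extends the model of Cai et al. and bills copies at the opening price.

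We raise dual variables in logarithmically many rounds and open facilities in the manner of Jain and Vazirani (2001) and Mettu and Plaxton (2003). Simulating these rounds by nested sampling loses a polynomial factor per round. Three devices reduce this loss to a constant.

- A hierarchy of cells limits branching in space. It uses the telescoping of volume ratios familiar from Fakcharoenphol et al. (2004) and Mendel and Naor (2007).
- A thinning rule limits branching in time. It can overlook facilities that are already paid for, but an extremal argument shows that the dual stays feasible up to a constant.
- Estimates that are accurate with probability one keep errors from accumulating. They are defined as limits and can be emulated cheaply.

The idea of testing samples level by level, stopping early, and spending more samples on cheaper levels comes from the matching algorithm of Kapralov et al. (2020).

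Section 2 defines the problems, and Sect. 3 reduces them to instances with bounded numbers. Section 4 analyzes an idealized policy, and Sect. 5 implements it. Section 6 concludes.

## 2 Definition

In MSFL we are given a metric $c$ on $V=\mathcal F\cup\mathcal D$, where $\mathcal F$ is the set of facilities, $\mathcal D$ is the set of clients and $n=|V|$. There is a finite rooted *scenario tree* with $k$ stages and with transition probabilities on its edges. Each node $v$ specifies a set $A_v\subseteq\mathcal D$ and prices $f_i(v)$. We know an integer $\lambda$ and base prices $f_i\ge0$ with
$$f_i\le f_i(v)\le\lambda f_i\qquad\text{for all } i,v.$$
We write $v\le w$ if $v$ is $w$ or an ancestor of $w$, and use interval notation such as $[v,w]$ for paths. A *request* is a pair $(j,w)$ with $j\in A_w$.

A random root-to-leaf path is revealed node by node. At $v$ a *policy* may open facilities at prices $f_i(v)$, and they stay open. It must then connect each $j\in A_v$ to an open facility $i$ at cost $c_{ij}$. We write OPT for the least expected cost of a policy that knows the tree. A deterministic policy attains it.

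The algorithm does not know the tree. It has a *simulator* that returns a random child of any node already seen. An arithmetic operation, a simulator call, and a uniform or Poisson draw each count as one step. An algorithm is *efficient* if its expected number of steps is $(nk\lambda)^{O(1)}$. Polynomial dependence on $\lambda$ is necessary already for two stages: with prices $1$ and $\lambda$, one must distinguish a client that never appears from one that appears with probability $\lambda^{-1/2}$.

MSSCFL extends MSFL by integer capacities $u_i\ge1$. An opening of $i$ at $v$ that eventually serves $q$ requests is billed $\max\{1,\lceil q/u_i\rceil\}f_i(v)$. A site may be opened more than once.

For an integer $N\ge2$, an instance of MSFL is *$N$-bounded* if $n,k\le N$, all prices lie in $[1,N]$, and every client has a facility within distance $N$.

## 3 Reduction

The first reduction adapts the linearization of Cai et al. (2012).

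**Lemma 1** *An efficient $\rho$-approximation for MSFL gives an efficient $3\rho$-approximation for MSSCFL.*

*Proof* Replace $i$ by facilities $(i,a)$ for $0\le a\le\lceil\log_2\lambda\rceil$, attached to the point $i$ by edges of length $2^af_i/u_i$. The price of $(i,a)$ at $v$ is $f_i(v)$ if $f_i(v)\le2^af_i$, and $nkf_i(v)$ otherwise. The new instance has parameter $nk\lambda$.

The price of $(i,a)$, together with the extra edge lengths paid by its requests, covers the bill for opening $i$ at the same node. Conversely, replace an opening of $i$ at $v$ by $(i,a)$, where $a$ is least with $f_i(v)\le2^af_i$. This costs at most $f_i(v)(1+2q/u_i)$, which is at most three times the bill. ∎

**Lemma 2** *A $\rho$-approximation in expected time $N^{O(1)}$ for $N$-bounded instances gives an efficient $6\rho$-approximation for MSFL.*

*Proof* Let $R=2nk\lambda$ and $b_j=\min_i(f_i+c_{ij})$. Clients with $b_j=0$ are served for free. The instance $I_a$ keeps the clients with $R^a\le b_j<R^{a+1}$ and the facilities with $f_i\le R^{a+2}$, and raises prices below $R^{a-1}$ to $R^{a-1}$. After division by $R^{a-1}$ it is $\lambda R^3$-bounded. We run the at most $n$ nonempty instances side by side.

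It remains to show that $\sum_a\mathrm{OPT}(I_a)\le6\,\mathrm{OPT}$. In $I_a$, imitate an optimal policy as follows.

- Open a facility with $R^{a-1}\le f_i\le R^{a+2}$ when that policy does. Each facility qualifies for at most four values of $a$.
- When that policy first opens some $i$ with $f_i>R^{a+2}$, open the facilities attaining $b_j$ for all clients of $I_a$, and use them from then on. This costs at most $R^{a+2}$, which sums over the relevant $a$ to at most $2f_i$.
- If that policy serves $j$ by some $i$ with $f_i<R^{a-1}$, open $i$ on the spot. Its price is at most $R^a/2\le c_{ij}$. ∎

**Lemma 3** *Suppose that, for every $\eta\in(0,1)$, expected cost $\rho\,\mathrm{OPT}+\eta$ can be achieved on $N$-bounded instances in expected time $(N/\eta)^{O(1)}$. Then these instances have a $(2\rho+1)$-approximation in expected time $N^{O(1)}$.*

*Proof* At each revealed node $v$, sample $N$ paths starting at $v$. At the first node $\tau$ where one of them contains a request, start the given algorithm on the subtree of $\tau$ with $\eta=1/(kN)$. No request precedes $\tau$.

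Let $q_v$ be the probability that a path from $v$ contains a request. Then $\tau$ exists with probability at most $kNq_{\rm root}$, and $q_{\rm root}\le\mathrm{OPT}$. So the additive error contributes at most OPT.

From $\tau$ on, one could follow the optimal policy and open its earlier facilities when the first request arrives. For a facility that it opens at $v$, the expected extra cost is at most $Nq_v(1-q_v)^N\le1\le f_i(v)$. Hence the expected optimum of the subtree is at most $2\,\mathrm{OPT}$. ∎

## 4 The multi-stage problem with accurate measurements

From now on the instance is $N$-bounded. Let $r_\ell=16^\ell/(nk)$, and let $L=O(\log N)$ be least with $r_L\ge N$.

We use nested partitions of $V$ at levels $0,\dots,L$. Their parts are *cells*, and cells of different levels count as different. A cell $x$ has level $\ell(x)$ and scale $r_x=r_{\ell(x)}$. Let $B_x$ and $Z_x$ be the sets of points within distance $r_x$ and $2r_x$ of $x$, respectively. Write $x\prec y$ if $\ell(x)<\ell(y)$ and $Z_x\subseteq Z_y$. This relation is transitive.

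**Lemma 4** *One can compute in polynomial time such partitions, and integer ranks $0\le s(x)\le O(\log N)$, with the following properties.*

*(a) Each cell $x$ has diameter at most $10r_x$. If $\ell(x)<\ell(y)$ and $B_x\cap B_y\ne\emptyset$, then $x\prec y$.*

*(b) If $x\prec y$, then $s(x)<s(y)$. For $d\ge0$, fewer than $2^d$ cells $x\prec y$ have $s(x)\ge s(y)-d$.*

*Proof* Start with singletons at level $-1$, and write $B(p,r)$ for a closed ball. At level $\ell$, scan the points by nonincreasing $|B(p,r_\ell)|$. Make $p$ a center if its ball is disjoint from those of the earlier centers. Every point then has a center within $2r_\ell$ whose ball is at least as large.

For each cell of level $\ell-1$, take the point with the largest ball among those within $2r_\ell$ of the cell, and assign the cell to that point's center. Merge the cells with the same center. By induction, each point is within $5r_\ell$ of the center of its cell. This gives (a), because $13r_{\ell-1}<r_\ell$.

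If $p\in Z_x$ and $\ell(x)=\ell$, the ball of the center of $x$ is at least as large as $B(p,r_\ell)$ and lies in $B(p,8r_\ell)$. So at most $|B(p,r_{\ell+1})|/|B(p,r_\ell)|$ cells of level $\ell$ have $p\in Z_x$.

Put $\omega(y)=1+2\sum_{x\prec y}\omega(x)$ and $s(y)=\lfloor\log_2\omega(y)\rfloor$. This gives (b). Moreover, $\omega(y)$ is the sum of $2^a$ over all chains $y=x_0\succ\dots\succ x_a$. The sets $Z_x$ of a chain share a point, so
$$\omega(y)\le\sum_{p}\prod_{\ell=0}^L\Big(1+2\frac{|B(p,r_{\ell+1})|}{|B(p,r_\ell)|}\Big)\le3^{L+1}n^2.\qquad∎$$

Let $s_j(\ell)$ be the largest rank of a level-$\ell$ cell $x$ with $j\in B_x$. It is strictly increasing in $\ell$, and
$$s_j(\ell)\le s(y)-(\ell(y)-\ell)\qquad\text{if } j\in B_y,\ \ell<\ell(y).\tag{1}$$

Let $z$ range over the powers of two in $[1,2N)$. For every $y,z,v$ we define below a random experiment, the *run* $(y,z,v)$, which may *fire*. Firing certifies that future requests can pay for a facility of price at most $z$ near $y$. The runs are independent of each other and of the revealed path.

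A cell $y$ is *blocked* on a path if a run of some $x\preceq y$ fires at a node of that path. A request $(j,w)$ is *$t$-alive from $v$* if, for each $\ell$ with $s_j(\ell)\le t$, the level-$\ell$ cell containing $j$ is not blocked on $[v,w]$. A request stays alive when $t$ decreases or $v$ moves toward $w$. Lemma 4 also gives the following fact.

> **(A)** Let $j\in B_y$ and $t<s(y)$. Whether $(j,w)$ is $t$-alive from $v$ depends only on the runs on $[v,w]$ of cells $x\prec y$ with $s(x)\le t$. It is alive if none of them fires.

The *$y$-mass at $v$* of a random set of requests is $r_y$ times the expected number of its members $(j,w)$ that have $j\in B_y$ and lie on a random path from $v$. The expectation is over the path and the runs. We define:

- $\nu_t(y,v)$, the $y$-mass of the requests that are $t$-alive from $v$;
- $\mu(y,v)$, the $y$-mass of the requests $(j,w)$ for which $y$ is not blocked on $[v,w]$;
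- the *load* $\Lambda(i,v)=\sum_{x\ni i}\mu(x,v)$, and its part $\Lambda_t(i,v)$ from cells of rank at most $t$.

A *batch of intensity $g$* for $(y,z,v)$ draws a Poisson number of triples, with mean $gnkr_y/z$. Each triple consists of a random path from $v$, a uniform stage and a uniform point. A triple that gives a request with client in $B_y$ is a *sample*. Each sample is examined with its own fresh copies of the runs. The number of samples with a given property is therefore Poisson, with mean $g/z$ times the $y$-mass of that property.

We now define the run $(y,z,v)$. Put $s=s(y)$ and $G=2^{44}$, and let $m^*=O(\log N)$ be the least power of two with $32^{m^*}\ge nkr_L$. Facility $i$ is *offered* if $i\in Z_y$ and $f_i(v)\le z$. If none is offered, the run does nothing. Otherwise it goes through *phases* $m=m^*,m^*/2,\dots,1$ until it ends. Phase $m$ has four steps.

1. **Thinning** (omitted if $m=m^*$). Let $T$ be the set of labels from phase $2m$. Draw a batch of intensity $4^{2m}$. For each sample $(j,w)$ that is $(s-2m)$-alive from $v$, make a *search*: visit the nodes $u\in(v,w]$ in order, and execute the run $(y,z,u)$ through phase $2m$. Cut the search off when, for some $m'$, more than $G^{3m'}$ nodes would enter phase $m'$. The search *fails* if some label of $T$ has not been found among the phase-$2m$ labels. The run *passes* if some search fails, and otherwise it ends.
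2. **Measurement.** Estimate $\nu_{s-m}(y,v)$ within $4^{-m}z$. For each cell $x\subseteq y$ with $d=s-s(x)\ge m$, estimate $\mu(x,v)$ within $4^{-d}z$. Summing gives $\Lambda_{s-m}(i,v)$ within $2\cdot4^{-m}z$ for every $i\in y$.
3. **Firing.** If the estimate of $\nu_{s-m}(y,v)$ is at least $2\cdot32^mz$, fire and name any offered facility. Otherwise, if the estimate of $\Lambda_{s-m}(i,v)$ is at least $2z$ for an offered $i\in y$, fire and name $i$. Firing ends the run.
4. **Labels.** Label each offered $i\in y$ by a pair: its lowest cell of rank greater than $s-m$, and the estimate of $\Lambda_{s-m}(i,v)$ rounded down to a multiple of $4^{-m}z$. Offered facilities outside $y$ get the label $*$.

Informally, thinning drops a node when almost all the demand it could serve will meet an equally good node later.

The *position* of phase $m$ is $s-m$. A phase refers only to phases of smaller position, so the definition is not circular. In this section we assume that measurements use fresh randomness, are nonnegative, and meet their tolerances with probability one.

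Phase $m$ has at most $2\cdot8^m$ possible labels. If a run completes phase $m$ without firing, then
$$\nu_{s-m}(y,v)\le3\cdot32^mz,\qquad\Lambda_{s-m}(i,v)\le3z\quad\text{for all offered } i\in y.\tag{2}$$

To analyze thinning, fix $y$, $z$ and a facility $i$ offered at $v$. We follow substitutes for $(i,v)$ along a random path from $v$, starting with $(i_{m^*},\tau_{m^*})=(i,v)$. Let $E_m$ be the event that $\tau_m$ is defined and its run does not fire in phase $m$, and put $q_m=\Pr[E_m]$.

Suppose $E_m$ occurs and $m\ge2$. A *carrier* is a node $u\ge\tau_m$ on the path whose run produces in phase $m$ the label that $i_m$ received at $\tau_m$. Let $\tau_{m/2}$ be the first carrier that passes the next thinning, if there is one. Let $i_{m/2}$ be a facility that received this label there.

**Lemma 5** *(a) Let $m\ge2$. Condition on $E_m$, and on the path and the runs $(y,z,\cdot)$ through phase $m$ at $\tau_m$. The requests that are $(s-m)$-alive from $\tau_m$, but do not lie at or after $\tau_{m/2}$, have $y$-mass at most $4^{-m}z$ at $\tau_m$.*

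*(b) Consider the requests $(j,w)$ that are $(s-m)$-alive from $v$ and for which no run $(y,z,u)$ with $u\in[v,w]$ fires in a phase $m'\ge m$. Their $y$-mass at $v$ is at most*
$$z\sum_{m'>m}4^{-m'}q_{m'}+3\cdot32^mzq_m\le4\cdot32^mz.$$

*Proof* (a) Attribute each such request $(j,w)$ to the last carrier $u\le w$. No carrier up to and including $u$ passes. Given the labels at $u$, let $\theta$ be the mean number of failed searches in its next thinning. The requests that are alive from $u$ and meet no later carrier have mass at most $4^{-m}z\theta$. Independently, $u$ does not pass with probability $e^{-\theta}$.

Since $\theta e^{-\theta}\le1-e^{-\theta}$, the mass attributed to $u$ is at most $4^{-m}z$ times the probability that $u$ is the first carrier to pass. Now sum over $u$.

(b) Such a request is either counted in (a) for some $m'>m$, or lies at or after $\tau_m$ while $E_m$ occurs. In the second case apply (2). ∎

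The next lemma says that the dual is feasible up to a constant.

**Lemma 6** *If $f_i(v)\le z$, then $\Lambda(i,v)\le400z$.*

*Proof* Among all $(i,v,z)$ with $f_i(v)\le z$, choose one maximizing $M=\Lambda(i,v)/z$, and assume $M>5$. Put
$$\gamma_t=Mz-\Lambda_t(i,v)=\sum_{x\ni i,\ s(x)>t}\mu(x,v).$$
Fix a cell $y\ni i$ of rank $s$, follow the substitutes for $(i,v)$, and put $Q=\sum_m4^{-m}q_m$. Lemma 5(b) with $m=1$ gives $\mu(y,v)\le384zQ$.

To bound $Q$, fix a phase $h$ and let $t=s-h$. For $m\ge h$, put $\Phi_m=\Lambda_t(i_m,\tau_m)$ if $\tau_m$ is defined. If it is not, put $\Phi_m=3z$ when $E_{2m}$ occurred, and $\Phi_m=\Phi_{2m}$ otherwise. On $E_m$ with $m>h$,
$$\Phi_m=\Lambda_{s-m}(i_m,\tau_m)+\sum_{x\ni i_m,\ s-m<s(x)\le t}\mu(x,\tau_m).$$

The first term is at most $3z$. If $\tau_{m/2}$ exists, equality of labels shows that this term exceeds $\Lambda_{s-m}(i_{m/2},\tau_{m/2})$ by at most $5\cdot4^{-m}z$. It also shows that $i_{m/2}$ lies in every cell $x$ of the sum.

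The requests counted by $\mu(x,\tau_m)$ are $(s-m)$-alive by (A), and being counted does not depend on the runs of $y$. By Lemma 5(a), moving to $\tau_{m/2}$ lowers the term of $x$ by at most $(r_x/r_y)4^{-m}z$ in expectation, where the new term is zero if $\tau_{m/2}$ does not exist. Hence
$$\mathbb E\Phi_{m/2}\ge\mathbb E\Phi_m-6\cdot4^{-m}zq_m.$$

By maximality, $\Phi_h\le Mz$ always. On $E_h$ we have $\Phi_h\le3z$. Therefore
$$\Lambda_t(i,v)-6zQ\le\mathbb E\Phi_h\le Mz-(M-3)zq_h,$$
that is, $(M-3)zq_h\le\gamma_{s-h}+6zQ$. Multiplying by $4^{-h}$ and summing over $h$ gives $(M-5)zQ\le\sum_h4^{-h}\gamma_{s-h}$. Thus
$$\mu(y,v)\le\frac{384}{M-5}\sum_{h\ge1}4^{-h}\gamma_{s(y)-h}\qquad\text{for every } y\ni i.\tag{3}$$

Let $U=\sum_{y\ni i}2^{s(y)}\mu(y,v)>0$. The cells containing $i$ have distinct ranks, so $\sum_{y\ni i}2^{s(y)}\gamma_{s(y)-h}\le2^hU$. Multiplying (3) by $2^{s(y)}$ and summing yields $U\le384U/(M-5)$. Hence $M\le389$. ∎

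The *ideal policy* acts as follows at a revealed node $v$.

- Execute all runs at $v$ in order of increasing level. When a run of $y$ fires and names $i$, open $i$ unless a facility within $14r_y$ of $y$ is already open.
- For each request with no open facility within $25r_L$, open the facility nearest to it. Connect every request to its nearest open facility.

**Theorem 1** *On $N$-bounded instances, with measurements that always meet their tolerances, the ideal policy has expected cost at most $340{,}000\cdot\mathrm{OPT}$.*

*Proof* For a request $(j,w)$, let $\kappa$ be the least level of a cell $x$ that has $j\in B_x$ and is blocked on $[\mathrm{root},w]$. Put $\kappa=L+1$ if there is none.

Once a firing run of some $x\preceq y$ has been processed, a facility within $14r_y$ of $y$ is open. So the second rule spends at most $25r_\kappa$ on the request. This also holds when $\kappa=L+1$.

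To pay for the first rule, give the request a budget $\pi_\ell=r_\ell\min\{1,32^{\kappa-\ell}\}$ for each level $\ell$. These budgets total at most $3r_\kappa$.

Suppose phase $m$ of $(y,z,v)$ causes $i$ to open, and condition on the history through $v$. No run of a cell $x\prec y$ has fired on $[\mathrm{root},v]$. For such cells, blocking on $[\mathrm{root},w]$ is therefore the same as blocking on $(v,w]$. This is independent of the history, and no more likely than unconditional blocking on $[v,w]$. There are two cases.

- The first firing condition held, so $\nu_{s(y)-m}(y,v)\ge32^mz$. By (1), the alive requests have $\kappa\ge\ell(y)-m$. Charge $\pi_{\ell(y)}$ to every request in $B_y$ at or after $v$.
- The second held, so $\Lambda_{s(y)-m}(i,v)\ge z$. A request in $B_x$ for which $x$ is unblocked has $\kappa\ge\ell(x)$. For each cell $x\ni i$ below $y$, charge $\pi_{\ell(x)}$ to every request in $B_x$ at or after $v$.

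In both cases the expected charge is at least $z\ge f_i(v)$. An opening that charges the level-$\ell$ budget of $(j,w)$ is within $13r_\ell$ of $j$. It prevents all later openings by cells $y'$ with $j\in B_{y'}$ and $\ell(y')\ge\ell$. So no budget is charged twice, and the expected cost is at most $28\,\mathbb E\sum r_\kappa$.

Finally, $r_\kappa=r_0+15\sum_{\ell<\kappa}r_\ell$. The terms $r_0$ contribute at most OPT, since there are at most $nk$ requests and prices are at least 1. Suppose the optimal policy serves $(j,w)$ by $i$, opened at $v$. The levels with $r_\ell<c_{ij}$ contribute at most $16c_{ij}$. At every other level $\ell<\kappa$, the request is counted by $\mu(x,v)$ for the level-$\ell$ cell $x\ni i$. Lemma 6 gives $\Lambda(i,v)\le800f_i(v)$. Hence $\mathbb E\sum r_\kappa\le12{,}001\cdot\mathrm{OPT}$. ∎

## 5 The multi-stage problem with a simulator

We construct the measurements by induction on position. For a given phase, the next two lemmas use only measurements of smaller position, so they are available during the induction.

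**Lemma 7** *Fix $y$ and $z$, and let $s=s(y)$.*

*(a) If the run at $v$ enters phase $m$, then $\nu_{s-d}(y,v)\le G^dz$ for all $d\ge m$.*

*(b) On a random path from any node $v$, call $u$ $m$-active if its run enters phase $m$ and no run of a cell $x\prec y$ with $s(x)\le s-m$ fires on $[v,u)$. The expected number of $m$-active nodes is at most $G^m$.*

*Proof* (a) Let $h\le2d$ be the least power of two greater than $d$. Then $\nu_{s-d}\le\nu_{s-h}\le3\cdot32^hz$. This follows from (2) if $h\le m^*$, and from the choice of $m^*$ otherwise.

(b) We use downward induction on $m$. If $m\ge m^*/2$, then $k\le G^m$. Otherwise put $h=4m$ and condition on the first $m$-active node $u_1$.

Every later $m$-active node $u$ passed the thinning based on its phase-$h$ labels. The probability of passing is at most the mean number of failed searches, and copies have the same law as the runs themselves. So the expected number of these nodes is at most $4^h/z$ times a mass at $u_1$ in which requests are counted with multiplicity. A request is counted once for each $u>u_1$ such that it is $(s-h)$-alive from $u$, its search from $u$ fails, and no firing of the kind in (b) occurs on $[u_1,u)$. By (A), every counted request is $(s-h)$-alive from $u_1$.

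Fix a request $(j,w)$ and a label. List the nodes of $(u_1,w]$ that produce this label and are preceded by no such firing. If the search from one of them, other than the last, misses the label, it was cut off. Then for some $m'\ge h$, more than $G^{3m'}$ nodes after it, up to and including the next listed node, are $m'$-active. So the multiplicity of the request is at most
$$2\cdot8^h\Big(1+\sum_{m'\ge h}G^{-3m'}a_{m'}\Big),$$
where $a_{m'}$ is the number of $m'$-active nodes in $(u_1,w]$.

By (2), the alive requests have mass at most $3\cdot32^hz$. By induction and (a), their mass weighted by $a_{m'}$ is at most $G^{2m'}z$. The expected number of $m$-active nodes is thus at most
$$1+2\cdot32^h(3\cdot32^h+1)\le G^m.\qquad∎$$

To decide whether $x$ is blocked on $[v,w]$, we *scan* $x$. That is, we execute the phases of all runs on $[v,w]$ of cells $x'\preceq x$ in order of position, and halt at the first firing. To decide $t$-aliveness, we scan the highest cell containing $j$ whose level has $s_j(\ell)\le t$, if there is one.

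A batch for $(y,z,v)$ has *lag $d$* if each sample causes at most one scan, of a cell $x\prec y$ determined by $j$ with $j\in B_x$ and $s(x)\le s(y)-d$.

For a large constant $X$, give phase $m$ of a run $(y,z,v)$ the *weight*
$$W=X^{m^*+2s(y)-m}\sqrt{2N/z}.$$
All weights lie between $1$ and $N^{O(1)}$.

**Lemma 8** *Let $X\ge400G^2$. Suppose $(y,z_0,v)$ enters phase $m$, of weight $W$, and draws a batch of intensity $g$ and lag $d\ge m$. The phases directly executed by its scans have expected total weight at most $g(4G^2/X)^dW$.*

*Proof* Put $s=s(y)$. Fix a scanned cell $x$, a cell $x'\preceq x$, a price $z$ and a phase $m'$. Let $t=s(x')-m'$ and $e=s-t>d$. Call a request *pending* if its scan of $x$ finds no firing at positions below $t$. Pending requests are $t$-alive, so their $y$-mass at $v$ is at most $G^ez_0$ by Lemma 7(a).

This phase of $(x',z,\cdot)$ is executed only for pending requests, and only at $m'$-active nodes. Apply Lemma 7(b) and Markov's inequality afresh after every $2G^e$ active nodes. This shows that a path has at least $2bG^e$ active nodes with probability at most $2^{-b}$.

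Condition on $u$ being the $a$-th active node. We claim that the pending requests at or after $u$ have $x$-mass at most $G^{s(x)-t}z$. If $x'=x$, this is Lemma 7(a). Otherwise let $h$ be the least power of two greater than $s(x)-t$. The claim is trivial if $h>m^*$. If $h\le m^*$, then a facility is offered to $(x,z,u)$ because $Z_{x'}\subseteq Z_x$, and Lemma 5(b) for phase $h$ gives the claim. The conditioning does not affect that lemma, since it involves only runs at or after $u$ of cells other than $x'$.

By (1), $r_y/r_x\le16^{s-s(x)}$, so the corresponding $y$-mass is at most $G^ez$. Summing over $a$, the expected number of executions is at most
$$2gG^{2e}\sum_{b\ge0}\min\{1,2^{-b}z/z_0\}.$$

Each execution has weight at most $X^{-e}\sqrt{z_0/z}\,W$, because $s(x')\le s-m$. Since $z$ and $z_0$ are powers of two,
$$\sum_z\sqrt{z_0/z}\sum_{b\ge0}\min\{1,2^{-b}z/z_0\}\le\sum_{b\ge0}2^{-b/2}\sum_{a\in\mathbb Z}2^{-|a|/2}\le20.$$
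For a given $e$, Lemma 4(b) leaves at most $4^e$ choices of $(x,x',m')$. The total is at most $40gW\sum_{e>d}(4G^2/X)^e\le g(4G^2/X)^dW$. ∎

Let $\varepsilon\in(0,1/2]$ be a constant to be fixed later. For $X$ large enough, Lemma 8 has two consequences.

First, the thinning in a phase $m$ of weight $W$ directly executes phases of expected total weight at most $\varepsilon W$. Lemma 8 bounds its scans. It makes at most $(4G)^{2m}$ searches in expectation, and each executes weight at most $W\sum_{m'\ge2m}G^{3m'}X^{-m'/2}$. Hence including all nested thinnings at most doubles any expected total weight.

Second, regard a measurement as a vector, in the maximum norm with every tolerance scaled to 1. At most $2^d$ coordinates have tolerance $4^{-d}z$, and each has value at most $G^{d+1}z$ by (A) and Lemma 7(a). For an integer $p\ge1$, put $\delta_p=1/(2(p+1)^2)$.

A *$p$-trial* estimates each such coordinate by the rescaled count from a batch of lag $d$ and intensity $g=10G^{d+1}64^d/\delta_p^2$. The estimate is unbiased and has variance at most $G^{d+1}z^2/g$. By Chebyshev's inequality, the trial has error at most $\delta_p$ with probability at least $0.9$. By Lemma 8, it executes phases of expected total weight at most $\varepsilon p^4W$, including nested thinnings. These totals exclude the work inside the measurements of the executed phases.

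Choose $P=N^{O(1)}$ so that the expected work of a phase is at most $P$, apart from its measurement and the phases it executes. Choose it also so that the work of a $p$-trial, apart from the phases it executes, is at most $Pp^4$ in expectation.

**Lemma 9** *There are absolute constants $X$ and $K$ such that each phase, of weight $W$, has a procedure producing nonnegative vectors $Y_1,Y_2,\dots$, with $Y_p$ computed in expected time at most $KPW^2p^{10}$. Whenever the conclusion of Lemma 7(a) holds, the sequence almost surely becomes constant at a vector $Y$ within the tolerances, and $\Pr[Y_p\ne Y]\le2^{1-p}$.*

We take $Y$ as the measurement in Sect. 4.

*Proof* Assume the lemma for smaller positions. Consider a computation that executes such phases with expected total weight at most $B$. We *emulate* it with parameter $\eta$ as follows:

- abort rather than let the total weight exceed $B/\eta$;
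- in a phase of weight $W'$, replace $Y$ by $Y_{p'}$, where $p'=\lceil\log_2(2B/(\eta W'))\rceil$.

A replacement changes a measurement with probability at most $\eta W'/B$. By a union bound and Markov's inequality, the emulation agrees with the computation with probability at least $1-2\eta$.

For an absolute constant $C_1$ we have $(p')^{10}\le C_1B/(\eta W')$. The executed weights are at least 1 and sum to at most $B/\eta$. So the expected time spent in phases, whether or not the emulation agrees, is at most
$$(1+C_1K)P(B/\eta)^2.\tag{4}$$

Emulate $p$-trials with $B=\varepsilon p^4W$ and $\eta=1/20$. Each has error at most $\delta_p$ with probability at least $0.8$. Let $H_p$ be the coordinatewise median of $C_2p$ independent emulated trials. For an absolute constant $C_2$, its error exceeds $\delta_p$ with probability at most $2^{-p}$. Put $Y_1=H_1$ and
$$Y_p=\begin{cases}Y_{p-1}&\text{if }\|Y_{p-1}-H_p\|\le1-1/p,\\H_p&\text{otherwise.}\end{cases}$$

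Always $\|Y_p-H_p\|\le1-1/p$. Since $\delta_{p-1}+\delta_p\le\frac1{p-1}-\frac1p$, we have $Y_p=Y_{p-1}$ whenever both $H_{p-1}$ and $H_p$ are accurate. By the Borel–Cantelli lemma, the sequence almost surely becomes constant, with error at most 1. It changes after step $p$ with probability at most $\sum_{a\ge p}2^{-a}=2^{1-p}$.

By (4), computing $Y_p$ takes expected time at most
$$\sum_{a\le p}C_2a\big(Pa^4+400(1+C_1K)P\varepsilon^2a^8W^2\big)\le C_2\big(1+400(1+C_1K)\varepsilon^2\big)PW^2p^{10}.$$
Take $K=2C_2$, then $\varepsilon$ with $400(1+C_1K)\varepsilon^2\le1$, and then $X$. This completes the induction. ∎

Along the revealed path, the ideal policy executes phases of expected total weight $B=N^{O(1)}$. Emulate it with parameter $\eta$, and after an abort use only its second rule. By (4), the expected time is $(N/\eta)^{O(1)}$.

The resulting policy is always feasible and never costs more than $nN+25nkr_L=N^{O(1)}$. By Theorem 1, its expected cost is at most $340{,}000\cdot\mathrm{OPT}+\eta N^{O(1)}$. Rescaling $\eta$ and applying Lemmas 3 and 2 proves the main result.

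**Theorem 2** *There is an absolute constant $\rho$ with the following property. For metric MSFL with a simulator and prices satisfying $f_i\le f_i(v)\le\lambda f_i$, a randomized policy achieves expected cost at most $\rho\,\mathrm{OPT}$ in expected time $(nk\lambda)^{O(1)}$.*

Lemma 1 then gives the soft-capacitated case.

**Theorem 3** *Under the same assumptions, MSSCFL with copies billed at the opening price has a $3\rho$-approximation in expected time $(nk\lambda)^{O(1)}$.*

## 6 Concluding remark

For metric facility location with a polynomially bounded price range, a long horizon and arbitrary correlations do not prevent a constant approximation in polynomial time. We have not optimized the ratio or the exponent, and both are far from practical. It would be valuable to approach the ratios known for two stages. Our reduction also does not cover hard capacities, or soft capacities where the number of copies must be fixed at the time of purchase. We leave these cases open.

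## References

- Byrka J, Srinivasan A (2018) Approximation algorithms for stochastic and risk-averse optimization. SIAM J Discrete Math 32:44–63
- Cai S, Yang W, Tang Y (2012) Approximating soft-capacitated facility location problem with uncertainty. arXiv:1207.0271
- Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458
- Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. J Comput Syst Sci 69:485–497
- Goldberg DA, Chen Y (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227
- Gupta A, Pál M, Ravi R, Sinha A (2004) Boosted sampling: approximation algorithms for stochastic optimization. In: STOC
- Gupta A, Pál M, Ravi R, Sinha A (2005) What about Wednesday? Approximation algorithms for multistage stochastic optimization. In: APPROX
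- Jain K, Vazirani V (2001) Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J ACM 48:274–296
- Kapralov M, Mitrović S, Norouzi-Fard A, Tardos J (2020) Space efficient approximation to maximum matching size from uniform edge samples. In: SODA. arXiv:1907.05725
- Mendel M, Naor A (2007) Ramsey partitions and proximity data structures. J Eur Math Soc 9:253–275
- Mettu R, Plaxton G (2003) The online median problem. SIAM J Comput 32:816–832
- Ravi R, Sinha A (2004) Hedging uncertainty: approximation algorithms for stochastic optimization problems. In: IPCO
- Shapiro A, Nemirovski A (2005) On complexity of stochastic programming problems. In: Continuous optimization. Springer, pp 111–146
- Swamy C, Shmoys D (2012) Sampling-based approximation algorithms for multistage stochastic optimization. SIAM J Comput 41:975–1004
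- Ye Y, Zhang J (2006) An approximation algorithm for the dynamic facility location problem. Comb Optim Commun Netw 18:623–637
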